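# The Geometry of Metric Distortion in Peer Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In *peer selection*, agents in a metric space rank one another by distance, and a voting rule chooses among them from the rankings alone. For a single winner and the sum of distances, the best deterministic rule has distortion $1$ on the line and $2$ in general metrics. We ask which spaces allow a distortion below $2$, and how quickly the advantage of the line fades with the dimension.

In Euclidean space $\mathbb R^D$, we show that the optimal deterministic single-winner distortion lies between $2-2^{1-D}$ and $2-\Omega(D^{-6}2^{-D})$. The gap to $2$ is thus $2^{-D}$ up to a polynomial factor. We also consider all classes of metrics closed under placing agents on their points, scaling, and limits. Such a class admits a deterministic single-winner distortion below $2$ if and only if it is doubling, or equivalently, its equilateral sets have bounded size. Our rule for doubling spaces runs in polynomial time for a fixed doubling constant. Its guarantee extends to committees of size $k$ under utilitarian additive cost and $q$-cost with $q>k/2$, provided that $k$ is a sufficiently small fraction of the electorate.

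## 1 Introduction

Rankings tell a voting rule whom each voter prefers, but not by how much. The *distortion* of a rule measures the resulting loss by comparing, in the worst case, the social cost of its outcome with the optimum (Procaccia and Rosenschein, 2006). When costs are distances and one winner is elected, the best deterministic distortion is $3$ (Gkatzelis et al., 2020). The lower bound already holds on the line (Anshelevich et al., 2018), so the dimension of the space has no effect on this value.

The situation changes when a group elects one of its own members. Cembrano and Shahkarami (2025) study this setting on the line, where the rankings reveal the order of the agents and the median agent is optimal. In general metrics, the rule of Gkatzelis et al. has distortion $2$ for peer selection, and no deterministic rule does better (see Hajiaghayi and Mahdavi, 2026, Proposition G.1).

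Geometry therefore matters among peers, but these two results do not say how. An association whose members disagree on three issues has no left-to-right order to recover. Does it retain any of the advantage of the line? More generally, what property of a space makes a distortion below $2$ possible?

### 1.1 Our Contributions and Techniques

We answer both questions for deterministic rules; Table 1 summarizes the bounds. As in the model of Cembrano and Shahkarami, agents may share a location and break ties arbitrarily. A *geometry* is a class of metrics closed under placing agents on their points, scaling, and limits.

| Geometry | Lower bound | Upper bound | Reference |
|---|---|---|---|
| line | $1$ | $1$ | known |
| Euclidean $\mathbb R^D$ | $2-2^{1-D}$ | $2-\Omega(D^{-6}2^{-D})$ | T. 4 |
| all $\lambda$-doubling metrics, $\lambda\ge2$ | $2-2^{2-\lambda}$ | $2-\frac1{10}5^{-2^{\lambda^7}}$ | T. 1, 2 |
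| any non-doubling geometry | $2$ | $2$ | T. 3 |
| all metrics | $2$ | $2$ | known |

*Table 1: Optimal deterministic distortion for one winner under utilitarian cost.*

**Doubling Spaces.** In Section 3, we prove that a geometry admits a single-winner distortion below $2$ exactly when it is doubling. The usual proof of the bound $2$ has slack at every agent close to the winner, but the winner of a veto process may have nobody nearby. Our rule clusters the plausible winners and disqualifies the small clusters before vetoing. The threshold is placed at a gap in the cluster sizes, so that the slack outweighs the loss from disqualification.

When $k/n$ is small enough in terms of the doubling constant, the rule also selects $k$ of the $n$ agents with distortion below $2$, under utilitarian additive cost and $q$-cost with $q>k/2$. For the latter, the upper bound available to Cembrano and Shahkarami for general $k$ is $3$, even on the line.

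**Euclidean Spaces.** In Section 4, we determine the exponential rate at which the single-winner distortion approaches $2$. The standard hard instance places one of two equal groups on a simplex and gives $2-1/D$ in dimension $D$. The true convergence is exponentially faster.

The main work is the upper bound. If every agent has distortion above $2-\delta$, we show that a $1/2-O(\delta)$ fraction of the agents rank one another above a second group of the same size. A counting argument within the first group then produces $D+2$ nearly equidistant points, unless $\delta=\Omega(D^{-6}2^{-D})$. This proves that a good rule exists, but does not give an efficient one.

### 1.2 Further Related Work

**Veto Rules.** Our certificates are approximate versions of the fractional matchings of Gkatzelis et al. (2020). We obtain them from the veto processes of Kizilkaya and Kempe (2022, 2023). Caragiannis et al. (2022) introduced the $q$-cost in the study of distortion and observed the triangle inequality that it satisfies for $q>k/2$.

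**Peer Selection.** Hajiaghayi and Mahdavi (2026) bound the optimal randomized distortion in general metrics between $1+1/\sqrt3$ and $7/4$. De Azevedo and Hennebelle (2026) study peer selection in the plane, with Condorcet-winning sets as the objective.

**Ordinal Clustering.** The techniques closest to ours are those of Burkhardt et al. (2024) for $k$-center. They adapt the farthest-first traversal of Gonzalez (1985) to rankings, and prove a lower bound using a binary-tree profile. We borrow both constructions, in Lemma 2 and Theorem 2 respectively.

**Dimension and Distortion.** Doubling dimension has been used to bound the distortion of STV (Anagnostides et al., 2021) and of ordinal spanning trees (Ghassemi et al., 2026). We are not aware of an earlier deterministic bound below $2$ for peer selection in the Euclidean plane that holds uniformly over the number of agents.

## 2 Preliminaries

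We write $[n]=\{1,\dots,n\}$. All constants hidden in asymptotic notation are absolute.

**Election.** An election consists of agents $A=[n]$, a committee size $k$, and a profile $\succ$ containing a linear order $\succ_a$ on $A$ for each $a\in A$. We write $b\succeq_a c$ if $b\succ_a c$ or $b=c$.

**Metrics and geometries.** Distinct agents may be at distance zero. A metric $d$ is *consistent* with $\succ$ if $b\succeq_a c$ implies $d(a,b)\le d(a,c)$. A *geometry* $\mathcal G$ is a nonempty class of metrics on finite sets with two properties:

1. If $d\in\mathcal G$ is a metric on $Y$ and $x\colon A\to Y$ is any map from a finite set, then $(a,b)\mapsto d(x_a,x_b)$ belongs to $\mathcal G$.
2. $\mathcal G$ is closed under positive scaling and pointwise limits.

Examples are tree metrics and the metrics realized in a fixed finite-dimensional normed space. A geometry is *$\lambda$-doubling* if, in each of its metrics, every set can be partitioned into at most $\lambda$ sets of at most half its diameter. It is *doubling* if this holds for some integer $\lambda$. An *equilateral set* is a set of points with all pairwise distances equal to $1$.

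**Social cost.** The *additive cost* of a committee $S$ for agent $a$ is $\sum_{s\in S}d(a,s)$, and its *$q$-cost* is the $q$th smallest of these distances. We use the utilitarian social cost, which sums the costs of all agents. For a single winner $w$, both versions equal $\mathrm{SC}(w)=\sum_a d(a,w)$.

**Voting rules and distortion.** An $(n,k)$-voting rule maps profiles deterministically to committees of size $k$. Its distortion on $\mathcal G$ is the least $\rho\ge1$ such that its social cost is at most $\rho$ times the optimum, for every profile and every consistent metric in $\mathcal G$. We write $\mathrm{dist}(\mathcal G)$ for the supremum over $n$ of the best distortion of an $(n,1)$-voting rule.

### 2.1 Vetoing and Clustering From Rankings

The first lemma records the outcome of a veto process in the style of Kizilkaya and Kempe. Repeated entries of a list count as different voters.

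**Lemma 1.** *Let $V$ be a nonempty list of agents and $C$ a set of $m\ge1$ agents. There are an ordering $c_1,\dots,c_m$ of $C$ and a map $v\colon V\times[m]\to C$, taking each value exactly $|V|$ times, such that $c_j\succeq_a v(a,s)$ whenever $j\le s$.*

*Proof.* Give $|V|$ tokens to each member of $C$. In rounds $s=m,m-1,\dots,1$, each $a\in V$ in turn removes a token from its least preferred agent $v(a,s)$ among those who still have one. List $C$ in reverse order of running out of tokens. Before each move of round $s$, more than $(s-1)|V|$ tokens remain, so $c_1,\dots,c_s$ all have one. ∎

An *$\varepsilon$-certificate* for an agent $w$ is a pair $(I,J)$ of random agents, each uniform on $A$, such that $\Pr[J\succ_I w]\le\varepsilon$. Apply Lemma 1 with $V=C=A$, and draw $I$ and $\tau$ independently and uniformly from $[n]$. Then $(I,v(I,\tau))$ is an $\frac{s-1}{n}$-certificate for $c_s$.

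In particular, $c_1$ has a $0$-certificate. This gives the known bound $\mathrm{dist}(\mathcal G)\le2$, since $d(I,c_1)\le d(I,J)\le d(I,o)+d(J,o)$ for every agent $o$.

The second tool is the traversal of Burkhardt et al. A *cell* $(Z,c)$ consists of a nonempty set $Z$ of agents and an agent $c$, its center, which need not belong to $Z$. Its *far point* $f$ is the member of $Z$ that $c$ ranks last, and its *radius* is $d(c,f)$. *Splitting* the cell produces
$$(\{z\in Z: c\succeq_z f\},c)\qquad\text{and}\qquad(\{z\in Z: f\succ_z c\},f),$$
where an empty part is discarded. This operation uses only the profile.

**Lemma 2.** *Let $(Z_0,c_0),\dots,(Z_j,c_j)$ be cells with far points $f_0,\dots,f_j$, each obtained by splitting the previous one. Suppose that $c_0\succeq_z t$ for all $z\in Z_0$ and all $t$ in a set $T$. Under any consistent metric, $f_0,\dots,f_j$ are at distance at least $R$ from one another and from every member of $T$, where $R$ is the radius of the last cell.*

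*Proof.* Members of $Z_i$ weakly prefer $c_i$ to $c_{i-1}$, so the radii do not increase. By induction, they also weakly prefer $c_i$ to every agent in $T\cup\{f_0,\dots,f_{i-1}\}$. Hence $f_i$ is at distance at least $d(f_i,c_i)\ge R$ from each of these agents. ∎

## 3 Doubling Spaces

In this section, we characterize the geometries with distortion below $2$. We give a voting rule in Section 3.1 and the corresponding impossibility in Section 3.2.

### 3.1 A Voting Rule for Doubling Spaces

Fix $\lambda$, and set $N=\lambda^7$, $M=2^N$, and $\gamma=5^{-M}$.

**Voting Rule 1 (Cluster Veto).**

1. Let $W$ be the set of agents that have a $\frac14$-certificate.
2. Start from the cell $(W,c)$ for any $c\in W$, and perform $N-1$ rounds in which every cell is split. Let $n_1\ge\dots\ge n_p$ be the sizes of the resulting $p\le M$ cells.
3. Take the smallest $j$ with $n_{j+1}+\dots+n_p\le n_j/4$, and let $L$ be the union of cells $j+1,\dots,p$.
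4. Apply Lemma 1 with $V=A$ and $C=A\setminus L$. Among $c_1,\dots,c_{M(k-1)+1}$, return $k$ agents from a common cell.

Membership in $W$ is a linear feasibility problem, so the rule runs in polynomial time for fixed $\lambda$.

**Theorem 1.** *Let $\mathcal G$ be $\lambda$-doubling and let $k\le1+\frac{\gamma n}{20M}$. Then Cluster Veto is well defined and has distortion at most $2-\gamma/10$ on $\mathcal G$, for utilitarian additive cost and for utilitarian $q$-cost with $q>k/2$. In particular, $\mathrm{dist}(\mathcal G)\le2-\gamma/10$.*

*Proof.* The certificates constructed after Lemma 1 show that $|W|>n/4$. Let $T_i=n_i+\dots+n_p$. The choice of $j$ gives $T_i<5T_{i+1}$ for $i<j$, and $n_j\ge\frac45T_j$. Therefore
$$n_j\ge\gamma n,\qquad |L|\le\min\{n_j/4,\;n/5\}.$$
In particular, $|C|>M(k-1)$.

Draw $I$ and $\tau$ independently and uniformly from $[n]$. Let $J=v(I,\tau)$ if $\tau\le|C|$, and otherwise let $J$ be the $(\tau-|C|)$th member of $L$. Then $J$ is uniform on $A$. If $M(k-1)<\tau\le|C|$, agent $I$ weakly prefers each of $c_1,\dots,c_{M(k-1)+1}$ to $J$. This condition fails with probability
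$$\varepsilon=\frac{|L|+M(k-1)}n\le\min\Big\{\frac14,\;\frac{3n_j}{10n}\Big\}.$$
These agents thus belong to $W\setminus L$, and $k$ of them share a cell. Let $S$ be the selected committee and $Z$ its cell, so that $|Z|\ge n_j$.

Fix a consistent $d\in\mathcal G$. For additive cost, let $\varphi(a)=d(a,o)$, where $o$ is an optimal single winner. For $q$-cost, let $\varphi(a)$ be the cost of a fixed optimal committee for $a$. In both cases,
$$|\varphi(a)-\varphi(b)|\le d(a,b)\le\varphi(a)+\varphi(b).$$
For $q$-cost, the second inequality holds because any two sets of $q$ committee members intersect.

Let $\mu$ be the average of $\varphi$, and let $\psi(a)=\max_{s\in S}d(a,s)$. The optimal social cost is at least $kn\mu$ in the additive case and equals $n\mu$ for $q$-cost. It therefore suffices to show that $\mathbb E\,\psi(I)\le(2-\gamma/10)\mu$.

We first bound the diameter of $Z$. If $(I',J')$ is a $\frac14$-certificate for $w$, then with probability at least $\frac34$,
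$$\varphi(w)\le\varphi(I')+d(I',J')\le2\varphi(I')+\varphi(J').$$
Thus $\varphi(w)\le4\mu$, and $W$ has diameter at most $8\mu$. Seven applications of the doubling property partition $W$ into at most $N$ sets of diameter at most $\mu/16$. Lemma 2 with $T=\{c\}$ gives a list of $N+1$ points of $W$ whose pairwise distances are at least the radius of the cell $Z$. Two of them lie in the same set, so $Z$ has diameter at most $\mu/8$.

Let $\rho=\max_{s\in S}\varphi(s)$. Since $\psi\le\varphi+\rho$, we are done if $\rho\le\mu/2$. Otherwise $Z$ has diameter at most $\rho/4$. Consider $\xi=\varphi(I)+\varphi(J)-\psi(I)$. It is always at least $-\rho$, and it is negative with probability at most $\varepsilon$. If $I\in Z$, then $\varphi(I)\ge3\rho/4$ and $\psi(I)\le\rho/4$, so $\xi\ge\rho/2$. We conclude that
$$2\mu-\mathbb E\,\psi(I)=\mathbb E\,\xi\ge\rho\Big(\frac{n_j}{2n}-\varepsilon\Big)\ge\frac{\rho n_j}{5n}\ge\frac{\gamma\mu}{10}.\qquad∎$$

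### 3.2 Impossibility Results

We now show that each additional equidistant point halves our bound on the possible improvement over $2$.

**Theorem 2.** *Suppose that $\mathcal G$ contains an equilateral set of $h+1\ge2$ points. Let $n\ge2k$ be a multiple of $2^h$, and let $k/2<q\le k$. Every $(n,k)$-voting rule has distortion at least $2-2^{1-h}$ on $\mathcal G$ for utilitarian $q$-cost. In particular, $\mathrm{dist}(\mathcal G)\ge2-2^{1-h}$.*

*Proof.* Distribute the agents equally among the leaves of a complete binary tree of depth $h$. Each agent ranks all agents by decreasing depth of their lowest common ancestor, breaking ties arbitrarily. Let $S$ be the committee selected on this profile.

Walk from the root to a leaf, always entering a child whose subtree contains at least as many members of $S$ as its sibling. The $h$ subtrees not entered and the final leaf partition the agents. Place these parts on the $h+1$ equidistant points. This metric is consistent, because every agent ranks its own part first.

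Each subtree not entered contains at most $k/2<q$ members of $S$, so all its agents have cost $1$. The social cost of $S$ is therefore at least $n(1-2^{-h})$. A committee inside a part of size $n/2$ has social cost $n/2$. ∎

For example, the vertices of a cube give a lower bound of $2-2^{2-2^D}$ in $\mathbb R^D$ with the maximum norm. The leaves of a star show that tree metrics have distortion $2$. Combining the two theorems yields the characterization.

**Theorem 3.** *For every geometry $\mathcal G$, the following are equivalent:*

1. *$\mathrm{dist}(\mathcal G)<2$.*
2. *The equilateral sets in $\mathcal G$ have bounded size.*
3. *$\mathcal G$ is doubling.*

*Proof.* Theorem 2 shows that the first statement implies the second, and Theorem 1 shows that the third implies the first. The remaining implication is a standard Ramsey argument.

Suppose that $\mathcal G$ is not doubling. For every $\lambda$, some set of diameter $1$ cannot be partitioned into at most $\lambda$ sets of diameter at most $\frac12$. A maximal subset with pairwise distances greater than $\frac14$ then has more than $\lambda$ points. Divide $[\frac14,1]$ into finitely many intervals of length at most $\varepsilon$, and color each pair by the interval containing its distance. For any $m$, Ramsey's theorem gives $m$ points with all pairs of one color once $\lambda$ is large enough. Rescaling and letting $\varepsilon\to0$ gives an equilateral set of size $m$ in $\mathcal G$. ∎

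## 4 Euclidean Spaces

Theorem 3 gives a distortion below $2$ in every finite-dimensional normed space. For the maximum norm, we have seen that the gap vanishes at least doubly exponentially with the dimension. For the Euclidean norm, it is much larger.

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that, for every $D\ge1$, Euclidean space satisfies*
$$2-\frac{2}{2^D}\;\le\;\mathrm{dist}(\mathbb R^D)\;\le\;2-\frac{\kappa}{D^6\,2^D}.$$

The lower bound is Theorem 2 applied to a regular simplex. For the upper bound, let $0<\delta\le\frac12$. A *witness* for an agent $w$ is a consistent position vector $x\colon A\to\mathbb R^D$ under which $\mathrm{SC}(w)>(2-\delta)\min_o\mathrm{SC}(o)$. A profile is *$\delta$-bad* if every agent has a witness. Our task is to bound $\delta$ from below for such a profile.

We normalize a witness so that an optimal agent is at the origin and $\|x_w\|=1$. Then $\mathrm{SC}(w)\le n+\sum_a\|x_a\|$, which implies $\sum_a\|x_a\|\le2n$ and hence
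$$\sum_{a\in A}\big(2\|x_a\|-\|x_a-x_w\|\big)\le2\delta n.\tag{1}$$

### 4.1 The Structure of Bad Profiles

Inequality (1) forces the triangle inequalities behind a certificate to be nearly tight. We first describe the geometric consequences. Given a unit vector $w$ and $\theta\ge0$, call an ordered pair of vectors $(a,b)$ *$\theta$-tight* if both lie in $\{y:\|y\|\le2,\ \|y-w\|\ge\frac25\}$ and
$$\|a\|+\|b\|-\theta\le\|a-w\|\le\|a-b\|.$$
Such a pair satisfies $\|a-b\|\ge\frac25$.

**Lemma 3.** *There is an absolute constant $\theta\in(0,\frac15]$ such that the following hold in every dimension and for every unit vector $w$.*

*(i) Suppose that $(a,b)$, $(a,b')$, and $(a',b)$ are $\theta$-tight. If $\|b\|\le\|a\|$, then $\|b-b'\|\le\frac1{20}$. If $\|a\|\le\|b\|$, then $\|a-a'\|\le\frac1{20}$.*

*(ii) Any two $\theta$-tight pairs can be written, after reversing either or both if needed, as $(a,b)$ and $(a',b')$ with*
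$$\|b\|>\theta,\quad\|b'\|>\theta,\quad\|a-b'\|>\|a\|+\theta,\quad\|a'-b\|>\|a'\|+\theta.$$

*Proof.* Each statement involves five vectors of norm at most $2$, which we may take in $\mathbb R^5$. A sequence of counterexamples with $\theta\to0$ would have a convergent subsequence. It therefore suffices to prove both statements for $\theta=0$, with $0$ in place of $\frac1{20}$. A $0$-tight pair satisfies $\|a-w\|=\|a-b\|=\|a\|+\|b\|>0$, so the origin lies on the segment joining $a$ and $b$.

(i) If $\|b\|\le\|a\|$, then $a\ne0$. Both $b$ and $b'$ equal the vector opposite to $a$ of length $\|a-w\|-\|a\|$. If $\|a\|\le\|b\|$, then $b\ne0$. Each of $a$ and $a'$ has the form $-tb/\|b\|$ with $t\ge0$, and lies at distance $t+\|b\|$ from $w$. Squaring gives
$$2t\Big(\|b\|-\frac{\langle w,b\rangle}{\|b\|}\Big)=1-\|b\|^2.$$
This determines $t$ unless $b=w$, which tightness excludes.

(ii) If both pairs have a member at the origin, take $a=a'=0$. Otherwise, say that the second pair consists of two nonzero vectors, which point in opposite directions. Orient the first pair so that $b\ne0$, and the second so that $\langle b,b'\rangle\ge0$. Then $\langle a,b'\rangle\le0$ and $\langle a',b\rangle\le0$, and the four strict inequalities follow. ∎

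We fix this $\theta$. Given a witness $x$ for an agent $w$, a pair of agents $(a,b)$ is *tight under $x$* if $(x_a,x_b)$ is $\theta$-tight with respect to $x_w$.

**Lemma 4.** *If $x$ is a witness for $w$ and $(I,J)$ is an $\varepsilon$-certificate for $w$, then $(I,J)$ is tight under $x$ with probability $1-O(\delta+\varepsilon)$.*

*Proof.* Let $\xi=\|x_I\|+\|x_J\|-\|x_I-x_w\|$. By (1), $\mathbb E\,\xi\le2\delta$. Moreover, $\xi\ge-1$ always, and $\xi\ge0$ when $w\succeq_I J$. Markov's inequality for the positive part of $\xi$ gives $\Pr[\xi>\theta]\le(2\delta+\varepsilon)/\theta$.

When $\xi\le\theta$, we have $\|x_J\|\le1+\theta\le2$ and
$$\|x_I-x_w\|\ge\max\{\|x_I\|-\theta,\;1-\|x_I\|\}\ge\tfrac25.$$
As $I$ and $J$ have the same distribution, both agents satisfy both bounds with probability $1-O(\delta+\varepsilon)$. Together with $\xi\le\theta$ and $w\succeq_I J$, these bounds give tightness. ∎

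We next play two witnesses against each other. The first supplies an agent near its optimum whose certificate can be rearranged in many ways. In a witness for that agent, almost all the rearranged pairs must be tight, which forces nearly half of the agents into a small ball.

**Lemma 5.** *Every $\delta$-bad profile has disjoint sets $B,B'$ of equal size $m\ge(\frac12-O(\delta))n$ such that each member of $B$ prefers every member of $B$ to every member of $B'$.*

*Proof.* Let $w$ be the agent with the $0$-certificate from Section 2.1, and let $x$ be a witness for $w$. Reverse this certificate with probability $\frac12$. We obtain a pair $(I,J)$ with uniform marginals whose distribution is invariant under reversal. By Lemma 4, this pair or its reverse is tight under $x$ with probability $1-O(\delta)$. Since the original pair was a $0$-certificate, (1) also shows that
$$Y=\|x_I\|+\|x_J\|-\|x_I-x_J\|\ge0$$
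satisfies $\mathbb EY\le2\delta$.

**Step 1: An agent near the optimum.** Averaging over $t\in[0,\theta]$, we find a $t$ with
$$\Pr\big[t<\|x_J\|\le t+Y\big]\le2\delta/\theta.$$
The set $C=\{a:\|x_a\|\le t\}$ is nonempty because it contains an optimal agent. The distribution of $I$ given $J\in C$ has rational probabilities, so it is that of a uniform entry of some list $V$.

Apply Lemma 1 to $V$ and $C$, and let $w'=c_1\in C$. On the event $J\in C$, the lemma lets us draw an agent $J^*$ that is uniform on $C$ and satisfies $w'\succeq_I J^*$. If $J\notin C$, set $J^*=J$. Then $J^*$ is uniform on $A$. Whenever $\|x_J\|>t+Y$,
$$\|x_I-x_J\|>\|x_I\|+t\ge\|x_I-x_{w'}\|.$$
Thus $(I,J^*)$ is an $O(\delta)$-certificate for $w'$.

**Step 2: A second certificate.** Call pairs of agents $(a,b)$ and $(a',b')$ *exchangeable* if
$$b,b'\notin C,\qquad w'\succ_a b',\qquad w'\succ_{a'}b.$$
Let $(I',J')$ be a copy of $(I,J)$, independent of $(I,J,J^*)$. Set $J^{**}=J'$ if $(I,J)$ and $(I',J')$ are exchangeable, and $J^{**}=J^*$ otherwise.

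Exchangeability is symmetric in the two pairs. On the event that it holds, $J'$ therefore has the same distribution as $J=J^*$. Hence $J^{**}$ is uniform, and $(I,J^{**})$ is also an $O(\delta)$-certificate for $w'$.

Since $\|x_{w'}\|\le t\le\theta$, Lemma 3(ii) shows that, with probability $1-O(\delta)$, one of the four orientations of the two random pairs is exchangeable.

**Step 3: A small ball.** Let $y$ be a witness for $w'$, and apply Lemma 4 to both certificates. The probability that the two pairs are exchangeable while $(I,J)$ or $(I,J')$ fails to be tight under $y$ is $O(\delta)$. By symmetry, the same holds for $(I',J)$.

The joint distribution is unchanged by reversing either pair, so we may take a union bound over the four orientations. With probability $1-O(\delta)$, the two pairs can be oriented as $(a,b)$ and $(a',b')$ so that $(a,b)$, $(a,b')$, and $(a',b)$ are all tight under $y$.

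Let $p$ be the shorter of $y_I$ and $y_J$, taking $y_I$ in case of a tie. By Lemma 3(i), $p$ is within $\frac1{20}$ of $y_{I'}$ or $y_{J'}$ with probability $1-O(\delta)$. By independence, this remains true for some fixed value of $p$. As $I'$ and $J'$ are uniform, the set
$$B=\{a:\|y_a-p\|\le\tfrac1{20}\}$$
has at least $(\frac12-O(\delta))n$ members.

Let $B'=\{a:\|y_a-p\|\ge\frac7{20}\}$. If $I\in B$ and $(I,J^*)$ is tight under $y$, then $J^*\in B'$. Hence $|B'|\ge|B|-O(\delta)n$. Distances within $B$ are at most $\frac1{10}$, and distances from $B$ to $B'$ are at least $\frac3{10}$, which gives the claimed preferences. Discard agents from the larger set to make the sizes equal. ∎

### 4.2 Bounding the Distortion

We will order $B$ by letting $B'$ veto its members. The witnesses for the members of $B$ will then satisfy the hypotheses of the following lemma, which is the only place where the dimension enters the upper bound.

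**Lemma 6.** *Consider a profile on $[m]$ and a number $u$. Suppose that for each $t\in[m]$ there are a consistent metric $d_t$ realized in $\mathbb R^D$ and a nondecreasing function $F_t\colon[m]\to\mathbb R$ with*
$$F_t(t)=1,\qquad d_t(i,j)\le F_t(i)\ \text{ for all }i,j,\qquad\sum_{s=1}^m\big(2F_t(s)-1-d_t(s,t)\big)\le u.$$
*Then $m=O(D^62^Du)$.*

The proof builds a nearly equilateral set in two stages. Some number $r$ of points come from outside an initial segment of $[m]$, and the rest come from splitting that segment. Each point accounts for a factor of roughly two in $m$, so $r$ cancels from the final bound.

*Proof.* Write
$$g_t(s)=1-d_t(s,t),\qquad\ell_t(s)=1-F_t(s),\qquad L_t=\sum_{s\le t}\ell_t(s).$$
The hypotheses give $g_t(s)\ge\max\{0,\ell_t(s)\}$ and
$$\sum_{s=1}^m g_t(s)+2\sum_{s>t}\big(F_t(s)-1\big)\le2L_t+u.\tag{2}$$
Since $\sum_{s\le t}g_t(s)\ge L_t$, we also have
$$\sum_{s>t}g_t(s)\le L_t+u.\tag{3}$$
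As $L_1=0$ and $g_1(1)=1$, inequality (2) implies $u\ge1$. Set $\eta=\frac1{3(D+1)}$, $U=3Du/\eta$, and $h=\lfloor m/2\rfloor$. We may assume $m\ge U$, because $U=O(D^2u)$.

Call $z\in[h]$ *isolated* if $L_z\le Du$. Agent $1$ is isolated. For isolated $z$, the right side of (2) is at most $\eta U$. Consequently,
$$E_z=\{s:d_z(s,z)<1-\eta\}$$
has at most $U$ members. The terms with $s>h$ also give $m(F_z(h)-1)\le\eta U$. Thus all $d_z$-distances within $[h]$ are at most $1+\eta$. We use the following consequence, which is a weak form of a theorem of Schütte (1963).

**Claim 4.1.** *If $z$ is isolated, no $D+2$ agents in $[h]$ have all pairwise $d_z$-distances at least $1-\eta$.*

*Proof of the claim.* Their positions $x_i$ would admit a nonzero vector $\alpha$ with $\sum_i\alpha_i=0$ and $\sum_i\alpha_ix_i=0$. Expanding gives $\sum_{i\ne j}\alpha_i\alpha_j\|x_i-x_j\|^2=0$. Therefore
$$\sum_i\alpha_i^2=\sum_{i\ne j}\alpha_i\alpha_j\big(\|x_i-x_j\|^2-1\big)\le(2\eta+\eta^2)(D+1)\sum_i\alpha_i^2<\sum_i\alpha_i^2,$$
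a contradiction. ∎

Let $\sigma\in[h]$ be the largest number such that $[\sigma]$ contains at least $\sigma/(2D)$ isolated agents. Let $P$ be the set of isolated agents in $[\sigma]$.

**Step 1: Rankings of non-isolated agents.** For a non-isolated $t\in(\sigma,h]$ and $j\in\{1,\sigma\}$, define
$$X_t(j)=\{s>t: s\succ_t i\text{ for some }i\in[j]\}.$$
Each $s\in X_t(j)$ satisfies $d_t(t,s)\le F_t(j)$, that is, $g_t(s)\ge\ell_t(j)$. By (3),
$$|X_t(j)|\,\ell_t(j)\le(1+1/D)L_t.$$
Moreover, $0<L_t\le\sigma\ell_t(1)+t\ell_t(\sigma)$. Call $t$ *regular* if $t\ell_t(\sigma)\ge\frac D{D+1}L_t$. Otherwise call it *irregular*, in which case $\sigma\ell_t(1)\ge\frac1{D+1}L_t$. We obtain
$$|X_t(\sigma)|\le(1+1/D)^2\,t\ \text{ for regular }t,\qquad|X_t(1)|\le4D\sigma\ \text{ for irregular }t.\tag{4}$$

A *$j$-scan* of a set of non-isolated agents in $(\sigma,h]\setminus E_1$ visits them in increasing order. It picks $t$ unless $t\in X_{t'}(j)$ for some previously picked $t'$. If $t'<t$ are both picked, then $t'$ prefers every member of $[j]$ to $t$. In particular,
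$$d_1(t',t)\ge d_1(t',1)\ge1-\eta.$$
Claim 4.1, applied with $z=1$ to agent $1$ and the picked agents, shows that a scan picks at most $D$ agents. By a $1$-scan and (4), at most $D(4D\sigma+1)$ irregular agents lie outside $E_1$.

**Step 2: Points outside the initial segment.** Call an agent *central* if it belongs to $E_z$ for more than $U$ agents $z\in P$. By double counting, there are at most $|P|\le\sigma$ central agents. Let $Q$ consist of $[\sigma]$, $E_1$, and all irregular or central agents. Then $|Q|=O(U+D^2\sigma)$.

Perform a $\sigma$-scan of the non-isolated agents in $[h]\setminus Q$. Let $t_1<\dots<t_r$ be the picked agents, where $0\le r\le D$, and set $t_{r+1}=h$.

For $i\le r+1$, every agent in $[t_i]\setminus Q$ is isolated, is picked, or belongs to $X_{t_l}(\sigma)$ for some $l<i$. By the maximality of $\sigma$, at most $t_i/(2D)$ of them are isolated. Hence (4) gives
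$$t_i\le|Q|+D+\frac{t_i}{2D}+\Big(1+\frac1D\Big)^2\sum_{l<i}t_l.$$
With $\beta=(1+1/D)^3$, this implies $t_i\le2(|Q|+D)+\beta\sum_{l<i}t_l$. By induction, $t_i\le2(|Q|+D)(1+\beta)^{i-1}$. Since $(1+\beta)^r\le(2\beta)^r\le e^32^r$, we obtain
$$h=O\big(2^r(U+D^2\sigma)\big).\tag{5}$$

**Step 3: Points inside the initial segment.** Let $T=\{t_1,\dots,t_r\}$ if $r\ge1$, and $T=\{1\}$ otherwise. Assign each member of $P$ to its favorite member of $T$. Take the largest group as a cell, centered at that member of $T$. Split it $D+1-|T|$ times, always keeping a largest part. The final cell $(Z,c)$ satisfies
$$|Z|\ge\frac{|P|}{D\,2^{D+1-r}}.$$

The members of $T$ and the successive far points $f_0,f_1,\dots$ form a list of $D+2$ agents in $[h]$. Under any consistent metric, their pairwise distances are at least the radius $R$ of $(Z,c)$. Lemma 2 shows this for all pairs that include a far point. For $t'<t$ in $T$, agent $t'$ prefers $f_0\in[\sigma]$ to $t$, so $d(t',t)\ge d(t',f_0)\ge R$.

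By Claim 4.1, the radius of $(Z,c)$ is therefore less than $1-\eta$ under $d_z$, for every $z\in P$. If $c\in P$, this gives $Z\subseteq E_c$. Otherwise $c$ is one of $t_1,\dots,t_r$, so it is not central, and it belongs to $E_z$ for every $z\in Z$. In both cases $|Z|\le U$. It follows that
$$\sigma\le2D|P|\le4D^2\,2^{D-r}U.$$
Substituting into (5) yields $h=O(D^42^DU)=O(D^62^Du)$. ∎

It remains to combine the two parts.

*Proof of Theorem 4.* Consider a $\delta$-bad profile, with $\delta$ below a sufficiently small absolute constant. Take $B$, $B'$, and $m$ from Lemma 5, so that $m\ge n/4$. Apply Lemma 1 with $V=B'$ and $C=B$, and relabel the agents so that $c_s=s$.

Fix $t\in B=[m]$ and a witness $x$ for $t$, with induced metric $d$. Define
$$F(s)=\frac1m\sum_{a\in B'}\max_{j\le s}d(a,j),\qquad H=\sum_{a\in B\cup B'}\|x_a\|,\qquad\Delta=\sum_{a\in B\cup B'}d(a,t).$$
The function $F$ is nondecreasing. For $i,j\in B$, agent $i$ prefers $j$ to every member of $B'$, so $d(i,j)\le F(i)$. Lemma 1 gives
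$$\sum_{s=1}^mF(s)\le\frac1m\sum_{a\in B'}\sum_{s=1}^m\big(\|x_a\|+\|x_{v(a,s)}\|\big)=H.$$
Each of the $n-2m$ agents outside $B\cup B'$ contributes at least $-1$ to the left side of (1). Using this and the definition of $F$, we get
$$2H\le\Delta+O(\delta m),\qquad\Delta\le mF(t)+\sum_{s=1}^md(s,t)\le2mF(t).$$
Since $\|x_t\|=1$, we also have $H\ge2m-\Delta$. These inequalities imply $F(t)\ge\frac23-O(\delta)\ge\frac12$ and
$$\sum_{s=1}^m\big(2F(s)-F(t)-d(s,t)\big)\le O(\delta m).$$

Thus $d_t=d/F(t)$ and $F_t=F/F(t)$ satisfy the hypotheses of Lemma 6 for the profile restricted to $B$, with a value $u=O(\delta m)$ independent of $t$. The lemma gives $m=O(D^62^D\delta m)$, so $\delta=\Omega(D^{-6}2^{-D})$.

For a small enough absolute $\kappa>0$ and $\delta=\kappa D^{-6}2^{-D}$, every profile therefore has an agent without a witness. The rule that selects such an agent has distortion at most $2-\delta$. ∎

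## 5 Discussion

For a single winner, the advantage of the line over general metrics survives in precisely the doubling geometries, and in Euclidean space it decays like $2^{-D}$ up to a polynomial factor. The exact distortion is open already in the plane, where we show that it lies in $[\frac32,2)$. It would also be useful to attain the bound of Theorem 4 with a polynomial-time rule.

For general $\lambda$-doubling metrics, our estimates of the gap to $2$ differ by one exponential. The Euclidean argument does not close this difference, since Lemma 3 relies on the rigidity of the Euclidean triangle inequality. The maximum norm, where this rigidity fails, is a natural next case.

## References

- I. Anagnostides, D. Fotakis, and P. Patsilinakos. Dimensionality, coordination, and robustness in voting. arXiv:2109.02184, 2021.
- E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl, and P. Skowron. Approximating optimal social choice under metric preferences. *Artificial Intelligence*, 264:27–51, 2018.
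- J. Burkhardt, I. Caragiannis, K. Fehrs, M. Russo, C. Schwiegelshohn, and S. Shyam. Low-distortion clustering with ordinal and limited cardinal information. *AAAI*, 2024. arXiv:2402.04035.
- I. Caragiannis, N. Shah, and A. A. Voudouris. The metric distortion of multiwinner voting. *Artificial Intelligence*, 313, 2022.
- J. Cembrano and G. Shahkarami. Metric distortion in peer selection. arXiv:2502.21084, 2025.
- G. de Azevedo and U. Hennebelle. Condorcet-winning sets and peer selection in planar metric elections. arXiv:2608.27653, 2026.
- K. Ghassemi, M. Seddighin, and S. Seddighin. On the metric distortion of the minimum spanning tree problem. arXiv:2610.23032, 2026.
- V. Gkatzelis, D. Halpern, and N. Shah. Resolving the optimal metric distortion conjecture. *FOCS*, 2020. arXiv:2004.07447.
- T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.
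- M. Hajiaghayi and M. Mahdavi. Ordinal graph optimization: Minimum spanning trees, minimum cuts, and maximum cuts. arXiv:2612.31472, 2026.
- F. E. Kizilkaya and D. Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. *IJCAI*, 2022.
- F. E. Kizilkaya and D. Kempe. Generalized veto core and a practical voting rule with optimal metric distortion. *EC*, 2023.
- A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. *Cooperative Information Agents*, 2006.
- K. Schütte. Minimale Durchmesser endlicher Punktmengen mit vorgeschriebenem Mindestabstand. *Mathematische Annalen*, 150:91–98, 1963.
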